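# Meta-Optimization against True Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning stochastic gradient descent (SGD) is a nonconvex problem, since a change of hyperparameters changes every later gradient. Chen and Hazan obtained efficient regret bounds for it against optimizers driven by the learner's own gradients. We study when a polynomial-time learner can compete with the best tuned optimizer *as it would really have run*.

On quadratics with additive noise, an algorithm using one stochastic gradient per round attains $4/3$ times the true excess cost of SGD with the best full-matrix preconditioner, plus $O(\sqrt N)$ over $N$ episodes. With four gradients per round the factor is $1$. If the curvature of each objective varies by a factor of at most $\kappa$, then $\mathrm{poly}(\kappa)$ gradients per round give $O(\sqrt N)$ true regret, also against momentum and standard step-size schedules. Under a standard cryptographic assumption, a polynomial dependence on $\kappa$ is necessary, and no comparable guarantee is possible for adversarial quadratics.

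## 1 Introduction.

A practitioner who tunes an optimizer wants to do as well as the best run in a hyperparameter sweep. A sweep is feasible for a scalar learning rate, but its size is exponential in the number of entries of a preconditioner.

Chen and Hazan [3] formalized this task as **meta-optimization** and gave efficient algorithms through online nonstochastic control. As they point out, their benchmark is driven by *pseudo-gradients*, which depend on the points visited by the learner. The cost of such a benchmark need not be the cost of any run in the sweep.

In this paper the benchmark evaluates gradients at its own iterates. Our main result is that, on stochastic problems close to quadratic, low regret against the learner's replayed gradients already implies a guarantee against these true runs. We also show that neither of the two conditions can be dropped.

### 1.1 The setting.

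There are $N$ episodes of $T\ge2$ rounds. Episode $i$ has a starting point $x_{1,i}\in\mathbb R^d$ and a distribution $\mathcal D_i$ over convex functions, with mean $F_i$. These are arbitrary but fixed in advance, and $\mathcal D_i$ is unknown. In round $t$ the learner plays $x_{t,i}$, the first play being the starting point. It then receives $m$ independent samples from $\mathcal D_i$ and evaluates one gradient of each. The excess cost of an algorithm is
$$J(\mathcal A)=\sum_{i=1}^N\sum_{t=1}^T\mathbb E\big[F_i(x_{t,i})-\min F_i\big].$$

Benchmarks always receive one sample per round. The basic benchmark, $\mathrm{SGD}_P$, runs
$$y_{1,i}=x_{1,i},\qquad y_{t+1,i}=y_{t,i}-P\nabla f_{t,i}(y_{t,i}),\qquad f_{t,i}\sim\mathcal D_i .$$
We say that $\mathcal A$ has *ratio* $C$ against a class $\Pi$ if, for some constant $\varepsilon>0$,
$$J(\mathcal A)\le C\inf_{\pi\in\Pi}J(\pi)+\mathrm{poly}\cdot N^{1-\varepsilon}.$$
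Here the polynomial is in $d$, $T$ and the bounds of Section 2. Ratio $1$ means sublinear meta-regret against true gradients.

**Why are true gradients hard?** Even on a quadratic, $J(\mathrm{SGD}_P)$ is a polynomial of degree up to $2T-2$ in $P$, and the learner never sees the gradients that determine it. Nor can the episodes be solved separately. For instance, the minimizers may all lie along one direction while the noise is isotropic. A rank-one $P$ then ignores almost all of the noise, but for $d\gg T$ no single episode reveals the direction.

### 1.2 Our contributions.

Call an objective *$\kappa$-near-quadratic* if its Hessian stays between $H/\kappa$ and $H$ for some $H\succeq0$. Every convex quadratic has $\kappa=1$, whatever its condition number.

> **Theorem 1 (Informal).** On quadratics with additive noise, an efficient algorithm has ratio $4/3$ against preconditioned SGD with $m=1$, and ratio $1$ with $m=4$. On $\kappa$-near-quadratic problems, against benchmarks that also use momentum and schedules, it has ratio $O(\kappa)$ with $m=1$, and ratio $1$ with $m=O(\kappa^3)$. The additive term is always $O(\sqrt N)$.
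>
> **Theorem 2 (Informal).** Suppose that pseudorandom functions of logarithmic depth exist. Then every efficient algorithm with ratio $C$ on $\kappa$-near-quadratic problems has $C\sqrt m=\Omega(\kappa^{1/4})$. On adversarial quadratics, no efficient algorithm comes within a factor $T^{1-\varepsilon}$ of the best preconditioner.

The price of efficient stochastic meta-optimization is therefore $\kappa^{\Theta(1)}$, whether it is paid in the ratio or in samples. It does not depend on the dimension, the horizon, the noise level or the condition number.

#### 1.2.1 The approach.

Low regret against replayed gradients is an equilibrium condition: no change of preconditioner helps *if the gradients are held fixed*. We bound the price of anarchy of this equilibrium. For quadratics, we evaluate a lower bound on the benchmark's cost-to-go along the replayed trajectory. The comparison then reduces to $xz-z^2\le x^2/4$ in each eigendirection.

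The upper bounds rely on the fact that SGD pays for its noise in every direction of significant curvature. On a flat-bottomed objective it pays much less, and noise can carry it to a distant point almost for free. Our lower bound makes that point a pseudorandom function, with the preconditioner as the key.

### 1.3 Related work.

**Control for optimization.** The bounds of [3] are $\tilde O(\sqrt{NT})$ for quadratics and $\tilde O((NT)^{3/4})$ for smooth losses, both against pseudo-gradients. Xu [17] competes with true counterfactual trajectories of general policies by simulating and averaging them. Applied to a cover of all preconditioners, this takes exponential time. Minasyan et al. [11] show that optimizing state feedback in a time-varying system is NP-hard. Our lower bounds apply to improper learners, in the manner of Kearns and Valiant [8], and one of them holds for i.i.d. data.

**Online meta-learning.** Khodak et al. [9] and Denevi et al. [5] learn a matrix across tasks, and their algorithms are the closest to ours. They compete with the best value of a regret bound or of a regularized empirical risk. We compete with the best cost itself.

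**Hypergradient descent and online scaling.** Wang et al. [16] analyze the tuning of a scalar step size on quadratics. Online scaled gradient methods [6, 18] learn a matrix by comparing one-step progress at the learner's iterates. Linear losses on an accumulated update, which we use, appear for a scalar in [4]. The use of a failed smoothness test to separate preconditioners is due to Kunstner et al. [10]. To our knowledge, none of these lines of work gives an efficient constant ratio against the true cost of the best preconditioned SGD.

**Techniques.** The inequality behind our $4/3$ is the one behind the price of anarchy of affine routing games [15, 14]. The gap between stability and optimality also arises in performative prediction [13]. Our potential argument resembles the performance difference lemma [7]. Splitting the spectrum at $1/T$ is standard in the analysis of SGD on least squares [19].

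### 1.4 Organization.

Section 2 defines the benchmarks and the replay regret. Section 3 gives the algorithm and its guarantee for quadratics, and Section 4 extends it to smooth convex objectives. Section 5 states the lower bounds. All proofs are in Section 6.

## 2 The dynamics of true and replayed gradients.

We omit the episode index when possible. Write $\|x\|_M^2=x^\top Mx$ and $D_f(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle$.

**Assumption 1.** Every $f$ in the support of $\mathcal D_i$ is convex and $\beta$-smooth, with $\|\nabla f(x_{1,i})\|\le b$. Every $F_i$ attains its minimum.

Let $\mathcal P$ be a closed convex subset of $\{P:0\preceq P\preceq\Lambda I\}$ that contains $0$. The learner knows $\mathcal P$ and $\beta,b,\Lambda>0$. These three numbers affect only the additive term.

**Stability.** A matrix $P\succeq0$ is *admissible* if every $f$ in the support of every $\mathcal D_i$ satisfies
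$$\|\nabla f(x)-\nabla f(x')\|_P^2\le D_f(x,x')\qquad\text{for all }x,x'.\tag{1}$$
By co-coercivity, (1) holds when $v\mapsto f(x+P^{1/2}v)$ is $\frac12$-smooth for all $x$. For a quadratic it says that $P\nabla^2f$ has spectral radius at most $1/2$; the corresponding bound in [3] is $1/8$. Condition (1) passes to averages of functions by Jensen's inequality. The learner does not know which matrices are admissible.

**Replay regret.** Suppose that in some episode the learner visits $x_1,\dots,x_n$ and observes gradients $g_1,\dots,g_n$. Replaying these through a matrix $M$ gives the trajectory and the regret
$$z_t=x_1-M\sum_{s<t}g_s,\qquad r(M)=\sum_{t=1}^n\langle g_t,x_t-z_t\rangle .$$
This is a simplified form of the benchmark of [3], with no weight decay, delay or local correction. The function $r$ is affine in $M$ and observable.

### 2.1 Optimization algorithms as kernels.

Our general benchmark runs
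$$y_t=x_1-P\sum_{s<t}k_{t,s}\nabla f_s(y_s).\tag{2}$$

**Definition 1.** Let $\rho\ge1$. An index $s<T$ is *good* if $k_{t,s}\ge1/\rho$ for all $t>s$. The kernel $k$ is *$\rho$-regular* if $|k_{2,1}|\le1$, all $|k_{t,s}|\le\rho$, and at least $(T-1)/\rho$ indices are good.

Heavy-ball momentum $v\in[0,1)$ with schedule $\eta_s\in[0,1]$ has $k_{t,s}=\eta_s(1-v^{t-s})/(1-v)$. If $\eta_s\ge1/2$ on at least a quarter of the steps, this kernel is regular with $\rho=\max\{4,1/(1-v)\}$. This covers the usual constant, linear and cosine schedules, with or without warmup.

The class $\Pi_\rho$ consists of the methods (2) that use one admissible $P\in\mathcal P$ throughout and any $\rho$-regular kernel in each episode. The kernel may depend on $\mathcal D_i$, though not on the samples. Thus momentum and schedule may be retuned for every episode.

## 3 Algorithm and main theorem statements.

**Algorithm 1: Replay descent.**

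*Input:* the number of steps $n$ and the batch size $B$. Set $\Gamma=1+4\beta\Lambda n$, $\eta=2\Lambda\sqrt d/(3n^2b^2\Gamma^4\sqrt N)$ and $M_1=0$.

For each episode $i=1,\dots,N$:

1. For $t=1,\dots,n$, let $g_t$ be the average gradient of $B$ fresh samples at $x_t$, and let
$$c_t=\langle g_t,x_t-x_1\rangle+b\|x_t-x_1\|+4\Lambda b^2.$$
If $\|g_t\|_{M_i}^2>2c_t$, raise an *alarm* and stay at $x_1$ for all remaining steps of the episode. Otherwise set $x_{t+1}=x_t-M_ig_t$.
2. If an alarm was raised at step $t$, set $W_i=3n^2\Gamma^2g_tg_t^\top$. Otherwise set
$$W_i=\tfrac12\sum_tg_tg_t^\top-\tfrac12\Big(\sum_tg_t\Big)\Big(\sum_tg_t\Big)^\top.$$
3. Let $M_{i+1}$ be the Frobenius projection of $M_i-\eta W_i$ onto $2\mathcal P$.

Apart from the gradients, a step takes $O(d^2)$ time, or $O(d)$ for diagonal matrices. There is one projection per episode. The algorithm uses no Hessians and does not differentiate through the trajectory. Its additive term is
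$$\mathcal R_n=6\Lambda b^2n^2(1+4\beta\Lambda n)^4\sqrt{dN}.$$

Suppose that the sampled functions are quadratic. In a given episode, let $A=\nabla^2f$ and $H=\mathbb EA$, and let $x^*$ minimize $F$. The episode is *well specified* if $\mathbb E[\nabla f(x^*)\mid A]=0$. This holds for additive noise, where $A=H$, and for linear regression with conditionally centered label noise. For an admissible $P$, let $\theta\in[0,\frac12]$ satisfy
$$\mathbb E[(A-H)P(A-H)]\preceq\theta H$$
in every episode. By (1), $\theta=\frac12$ is always valid. For additive noise, $\theta=0$.

**Theorem 3.** Under Assumption 1, suppose that all episodes are quadratic and well specified. Run Algorithm 1 with $n=T$ and $B=m$, and play its iterates. Then for every admissible $P\in\mathcal P$,
$$J(\mathcal A)\le\frac4{3-2\theta}\,J(\mathrm{SGD}_P)+\mathcal R_T\qquad\text{if }m=1,$$
$$J(\mathcal A)\le\frac1{1-2\theta/m}\,J(\mathrm{SGD}_P)+2\mathcal R_T\qquad\text{if }m\ge4.$$

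In particular, one sample per round gives ratio at most $2$ for well-specified least squares.

**Remark.** Chen and Hazan ask how meta-optimization relates to adaptive gradient methods. Without an alarm, $M\sum_tg_t=x_1-x_{n+1}$. So for invertible $M$, in the absence of alarms, the mean update vanishes exactly when
$$M\,\mathbb E\Big[\sum_tg_tg_t^\top\Big]M=\mathbb E\big[(x_{n+1}-x_1)(x_{n+1}-x_1)^\top\big].$$
This has the form of the equation used in [9]. For isotropic displacements its solution is proportional to the full-matrix AdaGrad preconditioner.

## 4 Smooth convex meta-optimization.

**Definition 2.** A function $F$ is *$\kappa$-near-quadratic*, for $\kappa\ge1$, if some $H\succeq0$ satisfies
$$\tfrac1{2\kappa}\|x-x'\|_H^2\le D_F(x,x')\le\tfrac12\|x-x'\|_H^2\qquad\text{for all }x,x'.$$

The matrix $H$ is unknown. It may be singular and may change between episodes. For example, a generalized linear model is $\kappa$-near-quadratic if the second derivative of its scalar loss lies in $[1/\kappa,1]$. In this section the noise need not be additive or well specified.

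**Theorem 4.** Under Assumption 1, suppose that every $F_i$ is $\kappa$-near-quadratic. Let $c_0=6480$. The following hold for every $\pi\in\Pi_\rho$.

(a) Algorithm 1 with $n=T$ and $B=1$ satisfies $J(\mathcal A)\le c_0\kappa\rho^6J(\pi)+\mathcal R_T$.

(b) Let $a=\lceil c_0\kappa\rho^2\rceil$, $B=a\lceil c_0\kappa\rho^6\rceil$ and $n=a(T-1)$. In each round $t<T$, take $a$ steps of Algorithm 1, and in round $t+1$ play the average of the $a$ points just queried. This uses $m=O(\kappa^3\rho^{10})$ samples per round, and
$$J(\mathcal A)-J(\pi)\le\mathcal R_n/a .$$

The algorithm in (a) needs to know neither $\kappa$ nor $\rho$.

## 5 Computational lower bounds.

**Assumption 2.** There are keyed functions $\Phi_K:\{0,1\}^\nu\to\{\pm1\}$, with efficiently samplable keys, such that $(K,q)\mapsto\Phi_K(q)$ has polynomial-time constructible circuits of fan-in two and depth $O(\log\nu)$. Moreover, no polynomial-time oracle algorithm distinguishes $\Phi_K$ from a random function with non-negligible advantage.

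This follows, for example, from the decisional Diffie–Hellman assumption [12]. Below, $\beta=b=1$ and $\mathcal P=\{0\preceq P\preceq\Lambda I\}$. An *efficient* algorithm is a randomized algorithm running in time $\mathrm{poly}(d,T,N,\Lambda)$. It may play arbitrary points, and it receives a complete description of each sampled function.

**Theorem 5.** Suppose Assumption 2 holds, and fix $\kappa,C,m\ge1$. If an efficient algorithm with $m$ samples per round has ratio $C$ against admissible $\mathrm{SGD}_P$ on all $\kappa$-near-quadratic problems with additive noise, then $C\sqrt m\ge\kappa^{1/4}/3000$.

Hence no constants $C$ and $m$ suffice for all smooth convex problems. In the adversarial setting, where the $f_{t,i}$ form an arbitrary fixed sequence, quadratics are already hard.

**Theorem 6.** Suppose Assumption 2 holds, and fix $\varepsilon\in(0,1)$ and $\Lambda=1$. No efficient algorithm guarantees
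$$\mathbb E\sum_{i,t}f_{t,i}(x_{t,i})\le T^{1-\varepsilon}\min_{P\in\mathcal P}\sum_{i,t}f_{t,i}(y^P_{t,i})+\mathrm{poly}(d,T)N^{1-\varepsilon}$$
for all sequences of nonnegative convex quadratics with Hessian norm at most $1/8$. Here $y^P$ is the true trajectory of gradient descent with preconditioner $P$.

So in the adversarial setting of [3], some relaxation of the true-gradient benchmark is unavoidable.

## 6 Proof of main theorems.

**Normalization.** Except in Lemma 1, the upper bounds compare the learner with a benchmark within one episode, conditionally on earlier episodes. In these comparisons we assume $P=I$. For $P\succ0$ this is the change of variables $x\mapsto P^{-1/2}x$, which preserves costs, replay regret, $\theta$ and $\kappa$.

For singular $P$, apply the comparison to the admissible matrix $(1-\epsilon)P+\epsilon I/(2\beta)$, with $\theta$ replaced by $(1-\epsilon)\theta+\epsilon/2$, and let $\epsilon\to0$. The comparisons do not use $P\in\mathcal P$, and costs and replay regrets are continuous in $P$.

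A *run* is a bounded sequence $x_1,\dots,x_n$, beginning at the starting point, in which each $x_t$ is chosen before its batch of $B$ samples is drawn.

### 6.1 Proof of Theorem 3.

We bound the replay regret in Lemma 1, and convert it into a guarantee against true gradients in Lemma 2.

*Proof.* Sum Lemma 2 over the episodes and apply Lemma 1. For $\alpha=1$ and $B=1$ this gives
$$\big(\tfrac34-\tfrac\theta2\big)J(\mathcal A)\le J(\mathrm{SGD}_P)+\tfrac12\mathcal R_T.$$
For $\alpha=2$ and $B=m\ge4$ it gives
$$\big(\tfrac12-\tfrac\theta m\big)J(\mathcal A)\le\tfrac12J(\mathrm{SGD}_P)+\tfrac12\mathcal R_T.$$
Both claims follow since $\theta\le\frac12$. ∎

#### 6.1.1 Bounding the replay regret.

**Lemma 1.** The iterates of Algorithm 1 satisfy $\|x_t-x_1\|\le4b\Lambda n$. For every realization, every admissible $P\in\mathcal P$ and every $\alpha\in[0,2]$, we have $\sum_ir_i(\alpha P)\le\mathcal R_n$.

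*Proof.* Write $M=M_i$, $M^*=\alpha P\in2\mathcal P$ and $S_t=\sum_{s\le t}g_s$. If there is no alarm up to and including step $t$, then $x_t-x_1=-MS_{t-1}$, and
$$\begin{aligned}\|S_t\|_M^2&=\|S_{t-1}\|_M^2-2\langle g_t,x_t-x_1\rangle+\|g_t\|_M^2\\&\le\|S_{t-1}\|_M^2+2b\|MS_{t-1}\|+8\Lambda b^2\le\big(\|S_{t-1}\|_M+2b\sqrt{2\Lambda}\big)^2.\end{aligned}$$
Hence $\|MS_t\|\le4b\Lambda t$, which proves the first claim. It follows that $\|g_t\|\le b\Gamma$ at every step, and therefore
$$\|W_i\|_F\le3n^2b^2\Gamma^4,\qquad r_i(M^*)\le nb\Gamma\,(4b\Lambda n+2\Lambda nb\Gamma)\le6\Lambda b^2n^2\Gamma^2.$$

We claim that $r_i(M^*)\le\langle W_i,M_i-M^*\rangle$. Without an alarm this is an identity, because $\langle W_i,M'\rangle=-\sum_tg_t^\top M'S_{t-1}$ for every symmetric $M'$.

Suppose an alarm is raised at step $t$. Let $f$ be the average of that batch and let $\Delta=g_t-\nabla f(x_1)$. Adding (1) for both orders of its arguments gives
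$$0\le\|\Delta\|_{M^*}^2\le\langle\Delta,x_t-x_1\rangle\le c_t-4\Lambda b^2.$$
Consequently $\|g_t\|_{M^*}^2\le\frac32\|\Delta\|_{M^*}^2+3\|\nabla f(x_1)\|_{M^*}^2\le\frac32c_t$. Since $\|g_t\|_M^2>2c_t$,
$$\langle W_i,M_i-M^*\rangle\ge3n^2\Gamma^2c_t/2\ge6\Lambda b^2n^2\Gamma^2\ge r_i(M^*).$$

Finally, step 3 is online gradient descent on the linear losses $W_i$, and $\|M^*\|_F\le2\Lambda\sqrt d$. Thus
$$\sum_i\langle W_i,M_i-M^*\rangle\le\frac{\|M^*\|_F^2}{2\eta}+\frac\eta2\sum_i\|W_i\|_F^2\le\mathcal R_n.\qquad∎$$

#### 6.1.2 From replayed to true gradients.

**Lemma 2.** Consider one episode as in Theorem 3. Let $J_x$ be the expected excess cost of any run of length $T$, and let $J_y$ be that of $\mathrm{SGD}_P$. If $\alpha\in(0,2]$ and $B\ge\alpha^2$, then
$$\Big(1-\frac\alpha4-\frac{\alpha\theta}{2B}\Big)J_x\le\frac{J_y}\alpha+\frac12\mathbb E\,r(\alpha P).$$

*Proof.* Take $P=I$ and $x^*=0$, so that $0\preceq H\preceq I/2$. Let $\Sigma$ be the covariance of $\nabla f(0)$. Since the episode is well specified,
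$$\mathrm{Cov}(\nabla f(x))=\Sigma+\mathbb E[(A-H)xx^\top(A-H)].\tag{3}$$
For $1\le t\le T+1$ define
$$V_t=H\sum_{l=0}^{T-t}(I-H)^{2l},\qquad U_t=H\sum_{l=0}^{T-t}(I-2H)^l=\tfrac12\big(I-(I-2H)^{T+1-t}\big).$$
Then $0\preceq U_t\preceq V_t$ and $U_t\preceq I/2$.

The true iterate $y_{t+1}$ equals $(I-H)y_t$ plus a martingale difference whose conditional covariance is at least $\Sigma$. Unrolling gives
$$2J_y\ge\|x_1\|_{V_1}^2+\sum_{t=1}^T\mathrm{tr}(V_{t+1}\Sigma)\ge\|x_1\|_{U_1}^2+\sum_{t=1}^T\mathrm{tr}(U_{t+1}\Sigma).\tag{4}$$

We now evaluate $U_t$ along the replayed trajectory $z_{t+1}=z_t-\alpha g_t$. We claim that for all vectors $x,z$,
$$\langle Hx,z\rangle+\frac1\alpha\Big(\|z-\alpha Hx\|_{U_{t+1}}^2-\|z\|_{U_t}^2\Big)\le\frac\alpha4\|x\|_H^2.\tag{5}$$
Fix an eigendirection of $H$ with eigenvalue $\mu\in[0,\frac12]$, and let $q=(1-2\mu)^{T-t}\in[0,1]$. In this direction $U_{t+1}$ and $U_t$ have eigenvalues $\frac{1-q}2$ and $\frac{1-q}2+\mu q$. Its contribution to the left side of (5) is
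$$q\mu\Big(xz-\frac{z^2}\alpha\Big)+(1-q)\frac{\alpha\mu^2x^2}2\le q\frac{\alpha\mu x^2}4+(1-q)\frac{\alpha\mu x^2}4,$$
which proves (5).

Given the past, $g_t-Hx_t$ has mean zero. By (3), its expected squared $U_{t+1}$-norm is at most $\big(\mathrm{tr}(U_{t+1}\Sigma)+\frac\theta2\|x_t\|_H^2\big)/B$. Summing (5) over $t$ and telescoping,
$$\sum_t\mathbb E\langle Hx_t,z_t\rangle\le\frac{\|x_1\|_{U_1}^2}\alpha+\frac\alpha B\sum_t\mathrm{tr}(U_{t+1}\Sigma)+\Big(\frac\alpha4+\frac{\alpha\theta}{2B}\Big)2J_x .$$
The left side equals $2J_x-\mathbb E\,r(\alpha I)$. Since $\alpha/B\le1/\alpha$, the first two terms on the right total at most $2J_y/\alpha$ by (4). ∎

### 6.2 Proof of Theorem 4.

We compare both trajectories with a proximal point. Fix an episode and take $P=I$. Work in an eigenbasis of the matrix $H$ of Definition 2, with eigenvalues $\mu_j$. For $\lambda\ge1080\kappa\rho^2T$, define
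$$u=\arg\min_x\Big\{F(x)+\frac{\|x-x_1\|^2}{2\lambda}\Big\},\qquad e_1=x_1-u,\qquad G=\nabla F(u)=e_1/\lambda.$$
Let $\sigma_j^2$ be the variance of coordinate $j$ of $\nabla f(u)$, and define the effective noise
$$\mathcal N=T\sum_j\sigma_j^2\min\{1,\mu_jT\}.$$
Lemma 3 below shows that any run of length $n\le aT$, with $a\ge1$, satisfies
$$\sum_{t=1}^n\mathbb E[F(x_t)-F(u)]\le\mathbb E\,r(P/2)+\Big(1+\frac n{\lambda^2}\Big)\|e_1\|^2+\frac{a^2}B\mathcal N.\tag{6}$$
Lemma 4 shows that any $\rho$-regular benchmark satisfies
$$\sum_{t=2}^T\mathbb E[F(y_t)-F(u)]\ge\frac{2(T-1)}{3\lambda}\|e_1\|^2+\frac{\mathcal N}{c_0\kappa\rho^6}.\tag{7}$$

*Proof.* (a) Take $\lambda=1080\kappa\rho^2T$ and write $\Delta=F(u)-\min F\ge0$. By (6) with $a=1$, the learner's excess cost in the episode is at most
$$T\Delta+2\|e_1\|^2+\mathcal N+\mathbb E\,r(P/2).$$
By (7), the benchmark's excess cost is at least
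$$\frac{T\Delta}2+\frac{2\|e_1\|^2}{c_0\kappa\rho^2}+\frac{\mathcal N}{c_0\kappa\rho^6}.$$
Compare term by term, sum over the episodes, and apply Lemma 1.

(b) Take $\lambda=n/3\ge1080\kappa\rho^2T$. Both methods pay $F(x_1)$ in round $1$. By convexity and (6), the learner's expected cost above $F(u)$ in rounds $2,\dots,T$ is at most
$$\frac1a\mathbb E\,r(P/2)+\frac2a\|e_1\|^2+\frac aB\mathcal N.$$
The last two terms total at most the right side of (7). Sum over the episodes and apply Lemma 1. ∎

#### 6.2.1 Bounding the cost of the learner.

**Lemma 3.** Inequality (6) holds.

*Proof.* Let $f_t$ be the average of batch $t$, and let $\xi_t=\nabla f_t(u)-G$. Let $Q$ project onto the coordinates with $\mu_jT\le1$. We use a reference path that absorbs the noise in these coordinates:
$$u_t=u-\tfrac12\sum_{s<t}Q\xi_s.$$
The replayed trajectory satisfies $z_{t+1}-u_{t+1}=z_t-u_t-\frac12(g_t-Q\xi_t)$. Expanding the square and telescoping,
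$$\sum_t\mathbb E\langle\nabla F(x_t),z_t-u_t\rangle\le\|e_1\|^2+\frac14\sum_t\mathbb E\|g_t-Q\xi_t\|^2.$$
Write $g_t-Q\xi_t$ as the sum of $\nabla f_t(x_t)-\nabla f_t(u_t)$, $\nabla f_t(u_t)-\nabla f_t(u)$ and $G+(I-Q)\xi_t$. Both $x_t$ and $u_t$ are independent of $f_t$, so (1) gives
$$\mathbb E\|g_t-Q\xi_t\|^2\le3\Big(\mathbb ED_F(u_t,x_t)+\mathbb ED_F(u_t,u)+\|G\|^2+\frac1B\sum_{\mu_jT>1}\sigma_j^2\Big).$$
Since $\mathbb Eu_t=u$, we also have
$$\mathbb E[F(x_t)-F(u)]=\mathbb E\langle\nabla F(x_t),x_t-u_t\rangle-\mathbb ED_F(u_t,x_t)+\mathbb ED_F(u_t,u).$$
Combine the three displays, using $\sum_t\mathbb E\langle\nabla F(x_t),x_t-z_t\rangle=\mathbb E\,r(I/2)$. The terms $D_F(u_t,x_t)$ have net coefficient $-\frac14$ and can be dropped. The left side of (6) is then at most
$$\mathbb E\,r(I/2)+\|e_1\|^2+n\|G\|^2+\frac nB\sum_{\mu_jT>1}\sigma_j^2+\frac74\sum_t\mathbb ED_F(u_t,u).$$
Finally, $\mathbb ED_F(u_t,u)\le\frac12\mathbb E\|u_t-u\|_H^2=\frac{t-1}{8B}\sum_{\mu_jT\le1}\mu_j\sigma_j^2$. As $n\le aT$, the last two terms total at most $a^2\mathcal N/B$. ∎

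#### 6.2.2 Bounding the cost of the benchmark.

The idea is that, within a window of $1/\mu_j$ rounds, a displacement in coordinate $j$ either persists or is removed by gradients. Either outcome incurs a cost.

**Lemma 4.** Inequality (7) holds.

*Proof.* Let $\psi=D_F(\cdot,u)$, $\Psi=\sum_{t=1}^T\mathbb E\psi(y_t)$ and $e_t=y_t-u$. Decompose
$$\nabla f_t(y_t)=G+\xi_t+\nabla\psi(y_t)+\zeta_t,\qquad\xi_t=\nabla f_t(u)-G.$$
The $\xi_t$ are independent and centered. The $\zeta_t$ are martingale differences, and $\mathbb E\|\zeta_t\|^2\le\mathbb E\psi(y_t)$ by (1).

For every $w$ we have $0\le\psi(y-w)\le\psi(y)-\langle\nabla\psi(y),w\rangle+\frac12\|w\|_H^2$. Hence $\nabla\psi(y_t)=H^{1/2}v_t$, where $v_t$ is a function of $y_t$ with $\|v_t\|^2\le2\psi(y_t)$. Define
$$\mathcal E_j=\sum_{t=1}^T\mathbb E\big[\mu_je_{t,j}^2+v_{t,j}^2+\zeta_{t,j}^2\big].$$
By Definition 2, $\sum_j\mathcal E_j\le(2\kappa+3)\Psi\le5\kappa\Psi$.

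In the next two steps we fix a coordinate $j$ and suppress it from the notation. By (2),
$$e_t=e_1-\sum_{s<t}k_{t,s}\big(e_1/\lambda+\xi_s+\sqrt\mu\,v_s+\zeta_s\big).\tag{8}$$

*Step 1: the mean.* Take expectations in (8). Since $\rho T\le\lambda/8$, Cauchy–Schwarz gives
$$|e_1-\mathbb Ee_t|\le|e_1|/8+\rho\sqrt{(t-1)\mu\mathcal E}.\tag{9}$$
If $\mu T\le1$, it follows that $e_1(e_1-\mathbb Ee_t)\le e_1^2/4+2\rho^2\mathcal E$ for all $t$.

If $\mu T>1$, some $t\le\lceil1/\mu\rceil$ has $|\mathbb Ee_t|\le\sqrt{\mathcal E}$. Applying (9) at that $t$ gives $|e_1|\le3\rho\sqrt{\mathcal E}$. Moreover $\sum_t|\mathbb Ee_t|\le\sqrt{T\mathcal E/\mu}\le T\sqrt{\mathcal E}$.

In both cases,
$$\sum_{t=2}^Te_1(e_1-\mathbb Ee_t)\le\frac{T-1}4e_1^2+12\rho^2T\mathcal E.\tag{10}$$

*Step 2: the noise.* Suppose $\sigma,\mu>0$, since otherwise the coordinate does not contribute to $\mathcal N$. For a random variable $X$, write $X^{(s)}=\mathbb E[X\xi_s]/\sigma$, and set
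$$\mathcal E^{s}=\sum_t\Big[\mu\big(e_t^{(s)}\big)^2+\big(v_t^{(s)}\big)^2+\big(\zeta_t^{(s)}\big)^2\Big].$$
The variables $\xi_s/\sigma$ are orthonormal, so $\sum_s\mathcal E^s\le\mathcal E$ by Bessel's inequality. We have $v_l^{(s)}=0$ for $l\le s$, and $\zeta_l^{(s)}=0$ for $l\ne s$. Thus (8) gives, for $t>s$,
$$-e_t^{(s)}=k_{t,s}\big(\sigma+\zeta_s^{(s)}\big)+\sqrt\mu\sum_{s<l<t}k_{t,l}v_l^{(s)}.$$

Let $s$ be good. Put $\tau=\min\{T-s,\lceil1/\mu\rceil\}$ and $\omega_s=\min\{1,\mu(T-s)\}\le\mu\tau$. Some $t\in(s,s+\tau]$ has $|e_t^{(s)}|\le\sqrt{\mathcal E^s/\omega_s}$. For this $t$ the last sum has at most $1/\mu$ terms, so the last term is at most $\rho\sqrt{\mathcal E^s}$ in absolute value. Since $k_{t,s}\ge1/\rho$,
$$\sigma\le\sqrt{\mathcal E^s}+\rho\Big(\sqrt{\mathcal E^s/\omega_s}+\rho\sqrt{\mathcal E^s}\Big)\le3\rho^2\sqrt{\mathcal E^s/\omega_s}.$$
There are at least $T/(2\rho)$ good indices, so their values of $T-s$ sum to at least $T^2/(8\rho^2)$. Also $\omega_s\ge\frac{T-s}T\min\{1,\mu T\}$. Summing $\sigma^2\omega_s\le9\rho^4\mathcal E^s$ over good $s$ yields $T\sigma^2\min\{1,\mu T\}\le72\rho^6\mathcal E$. Summing over coordinates,
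$$\mathcal N\le360\kappa\rho^6\Psi.\tag{11}$$

*Step 3: the first round.* By (1), $\|\nabla\psi\|^2\le\psi$, so $\sqrt\psi$ is $\frac12$-Lipschitz. Since $|k_{2,1}|\le1$, we have $\|\mathbb Ey_2-x_1\|\le\sqrt{\psi(x_1)}+\|G\|$. It follows that $\sqrt{\psi(x_1)}\le2\sqrt{\psi(\mathbb Ey_2)}+\|G\|$. By Jensen's inequality, $\psi(x_1)\le8\,\mathbb E\psi(y_2)+2\|G\|^2$, and hence
$$\sum_{t=2}^T\mathbb E\psi(y_t)\ge\Psi/9-\|G\|^2.\tag{12}$$

To finish, write $F(y_t)-F(u)=\langle e_1,e_t\rangle/\lambda+\psi(y_t)$. By (10), summed over coordinates, and (12), the left side of (7) is at least
$$\Big(\frac{3(T-1)}{4\lambda}-\frac1{\lambda^2}\Big)\|e_1\|^2+\Big(\frac19-\frac{60\kappa\rho^2T}\lambda\Big)\Psi\ge\frac{2(T-1)}{3\lambda}\|e_1\|^2+\frac\Psi{18}.$$
Now apply (11). ∎

### 6.3 Proofs of Theorems 5 and 6.

Both proofs encode the key in the range of the preconditioner and the input in the objective. All episodes start at the origin. We ignore the rounding of real parameters to polynomially many bits.

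#### 6.3.1 Encoding a circuit.

**Lemma 5.** There are $\ell\in[\nu,\mathrm{poly}(\nu)]$, a unit vector $c$ and a vector $o\in\mathbb R^\ell$ with $\|o\|^2=2$ for which the following holds. Each key $K$ determines a subspace $\mathcal W_K\subseteq\mathbb R^\ell$, and each input $q$ determines in polynomial time a matrix $Z_q$, such that:

1. $\|Z_q\|^2\le2$, and $\|Z_qa\|\ge\|a\|/\ell$ for all $a\in\mathcal W_K$.
2. Some $a_q^*\in\mathcal W_K$ satisfies $Z_qa_q^*=c$ and $\langle o,a_q^*\rangle=\Phi_K(q)$. In particular, $\|a_q^*\|\le\ell$.

*Proof.* Barrington's theorem [1] converts a circuit of depth $O(\log\nu)$, in polynomial time, into a list of $\mathrm{poly}(\nu)$ instructions. Each instruction reads one input bit and selects a $5\times5$ permutation matrix. The product is the identity when the output is $+1$, and a fixed $5$-cycle otherwise.

After inserting identities, write the product as $A_kB_k\cdots A_2B_2A_1$ with $k\ge\nu$, where the $A_j$ depend only on $K$ and the $B_j$ only on $q$. Let $\mathbf e\in\mathbb R^5$ be a standard basis vector and let $\mathbf e'$ be its image under the cycle. Put $\ell=10k$, write $a=(a_1,a_1',\dots,a_k,a_k')$ in blocks of size five, and define
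$$\mathcal W_K=\{a:a_j'=A_ja_j\text{ for all }j\},\qquad Z_qa=(a_1,\ a_2-B_2a_1',\ \dots,\ a_k-B_ka_{k-1}').$$
Let $c=(\mathbf e,0,\dots,0)$ and $\langle o,a\rangle=\langle\mathbf e-\mathbf e',a_k'\rangle$.

Clearly $\|Z_q\|^2\le2$. On $\mathcal W_K$, induction and Cauchy–Schwarz give $\|a_j'\|=\|a_j\|\le\sqrt j\,\|Z_qa\|$, which proves the first claim. For the second, let $a_q^*$ list the partial products applied to $\mathbf e$. ∎

#### 6.3.2 Adversarial quadratics.

*Proof of Theorem 6.* Let $d=\ell$ and $T=\ell^{\lceil7/\varepsilon\rceil}$. In episode $i$ use the input $q=i$ and the losses
$$f_t(a)=\tfrac1{32}\big\|Z_ia-\tfrac tTc\big\|^2\quad(t<T),\qquad f_T(a)=\tfrac1{32}\big(\langle o,a\rangle-\Phi_K(i)\big)^2.$$
Let $P$ be the orthogonal projection onto $\mathcal W_K$, and put $e_t=y_t^P-\frac tTa_i^*\in\mathcal W_K$. By Lemma 5, $\|e_1\|\le\ell/T$ and
$$\|e_{t+1}\|\le\Big(1-\frac1{16\ell^2}\Big)\|e_t\|+\frac\ell T\qquad(t<T).$$
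Hence $\|e_t\|\le16\ell^3/T$. Every loss of the benchmark, including the last, is at most $\|e_t\|^2/16$, so it pays at most $16\ell^6/T$ per episode. For a large enough $N=\mathrm{poly}(\nu)$, the claimed guarantee therefore bounds the learner's expected cost by $o(N)$, for every key.

The learner pays at least $1/32$ whenever $\langle o,x_{T,i}\rangle\Phi_K(i)\le0$. So this event has probability $o(1)$ for a uniformly random $i$. If $\Phi_K$ is replaced by a random function, it has probability at least $1/2$. The losses can be generated with oracle access to the function, which contradicts Assumption 2. ∎

#### 6.3.3 Stochastic smooth convex losses.

*Proof of Theorem 5.* We may assume $\kappa\ge2$. Throughout, $\nu\to\infty$ with $\kappa,C,m$ fixed. Set
$$p=\lceil\kappa\rceil,\quad\Lambda=\ell^7,\quad T=\Lambda^3,\quad h=\frac{\kappa^2}T,\quad w=\kappa^{-1/2},\quad\sigma^2=\frac{\sqrt\kappa}T,\quad\gamma=\frac\sigma{4\sqrt{mT}}.$$
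On $\mathbb R^p$ define the flat-bottomed function
$$\varphi(e)=\frac h2\delta(e)^2+\frac h\kappa\|e\|^2,\qquad\delta(e)=\max\{\|e\|-w,0\}.$$

Episode $i$ uses $p$ copies of Lemma 5, with inputs $(i,1),\dots,(i,p)$. Its variables are $z\in\mathbb R^p$ and $a=(a^1,\dots,a^p)\in(\mathbb R^\ell)^p$. Let $Z$ be block diagonal with blocks $Z_{(i,j)}$, and define
$$Vz=(z_jc)_j,\qquad Lz=(z_ja^*_{(i,j)})_j,\qquad Ra=(\langle o,a^j\rangle)_j,\qquad S=\mathrm{diag}(\Phi_K(i,j))_j.$$
Then $ZL=V$, $RL=S$, $\|V\|=1$, $\|L\|\le\ell$ and $\|R\|^2=2$. Let $u=\mathbf 1/\sqrt p$ and $s=Su$. A sample is the function
$$f(z,a)=\frac\gamma2\|z\|^2-\langle\omega,z\rangle+\varphi(Ra-u)+\frac1{16\Lambda}\|Za-Vz\|^2,$$
where $\omega$ has independent coordinates $\pm\sigma/\sqrt p$ and mean $\gamma s$. Its description depends on the key only through the law of $\omega$. The mean function is minimized at $(s,Ls)$, and
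$$F-\min F=\frac\gamma2\|z-s\|^2+\varphi(Ra-u)+\frac1{16\Lambda}\|Za-Vz\|^2.\tag{13}$$
Since $\varphi$ is $\frac{2h}\kappa$-strongly convex and $2h$-smooth, $F$ is $\kappa$-near-quadratic. Assumption 1 holds with $\beta=b=1$ for large $\nu$.

Let $Q$ be the orthogonal projection onto $\mathcal W=\mathcal W_K^p$, and let $P=\mathrm{diag}(I,\Lambda Q)$. The function $v\mapsto f(x+P^{1/2}v)$ has smoothness at most $\gamma+4h\Lambda+\frac{1+2\Lambda}{8\Lambda}\le\frac12$, so $P$ is admissible. By Lemma 6 below, $J(\mathrm{SGD}_P)\le103N$. For a large enough $N=\mathrm{poly}(\nu)$, the assumed ratio then gives $J(\mathcal A)\le104CN$ for every key.

Now replace $\Phi_K$ by a random function. The sign of $s_j$ is uniform, and it affects only the $mT$ draws of $\omega_j$ in its episode. The two possible laws of these draws have Kullback–Leibler divergence at most $4mT(\gamma/\sigma)^2=\frac14$. By Pinsker's inequality [2], each play has $z_js_j\le0$ with probability at least $\frac12(1-8^{-1/2})>0.32$.

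An oracle algorithm can simulate the experiment and test this event at a random triple $(i,t,j)$. By Assumption 2, its probability under $\Phi_K$ is at least $0.3$ for large $\nu$. By (13), some key therefore has
$$J(\mathcal A)\ge0.3\cdot\frac\gamma2TN\ge\frac{\kappa^{1/4}N}{27\sqrt m}.$$
Comparing the two bounds proves the theorem. ∎

#### 6.3.4 Bounding the cost of the hidden preconditioner.

**Lemma 6.** For large $\nu$, the expected excess cost of $\mathrm{SGD}_P$ in each episode above is at most $103$.

*Proof.* Let $\xi_t=\omega_t-\gamma s$. It is centered, has norm at most $2\sigma$, and has covariance at most $\sigma^2I/p$. Let $F_0(e)=\frac\gamma2\|e\|^2+\varphi(e)$. Since $\gamma\le h/\kappa$, this function is $3h$-smooth, and $3h\le1$ for large $\nu$. We first analyze the ideal process
$$e_1=-s,\qquad e_{t+1}=e_t-\nabla F_0(e_t)+\xi_t,$$
and then show that $\mathrm{SGD}_P$ tracks it.

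*Step 1: the ideal process.* Write $\delta_t=\delta(e_t)$ and $e'=e_t-\nabla F_0(e_t)$. The gradient step is radial and does not cross the origin, so $\delta(e')\le(1-h)\delta_t$. With $\varrho=w+\delta(e')\ge\|e'\|$,
$$\|e'+\xi_t\|\le\frac{\varrho^2+\|e'+\xi_t\|^2}{2\varrho}\le\varrho+\chi,\qquad\chi=\frac{\langle e',\xi_t\rangle+\|\xi_t\|^2/2}\varrho.$$
Thus $\delta_{t+1}^2\le(\delta(e')+\chi)^2$. Note that $\sigma^4/w^2=h/T$. Given $e_t$, we therefore have
$$\mathbb E\chi\le\tfrac12\sqrt{h/T},\qquad\mathbb E\chi^2\le2\sigma^2/p+8\sigma^4/w^2\le10/T.$$
Hence
$$\mathbb E[\delta_{t+1}^2\mid e_t]\le(1-h)\delta_t^2+\delta_t\sqrt{h/T}+10/T\le(1-h/2)\delta_t^2+11/T.$$
As $\delta_1\le1$, summing gives $h\sum_{t\le T}\mathbb E\delta_t^2\le24$. Also $\|e\|^2\le2\delta(e)^2+2w^2$, which implies $F_0(e)\le2h\delta(e)^2+3/T$. Therefore
$$\sum_{t=1}^T\mathbb EF_0(e_t)\le51.\tag{14}$$

*Step 2: the constraint is nearly satisfied.* Let $(z_t,a_t)$ be the iterates of $\mathrm{SGD}_P$. Put $\Delta_t=a_t-Lz_t\in\mathcal W$, so that $Za_t-Vz_t=Z\Delta_t$. The updates are
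$$\begin{aligned}z_{t+1}&=z_t-\gamma(z_t-s)+\xi_t+\tfrac1{8\Lambda}V^\top Z\Delta_t,\\a_{t+1}&=a_t-\Lambda QR^\top\nabla\varphi(Ra_t-u)-\tfrac18QZ^\top Z\Delta_t.\end{aligned}$$
Write $\|\cdot\|_{L^2}$ for the root mean square norm. On $\mathbb R^p\times\mathcal W$, with squared norm $\|z\|^2+\|a\|^2/\Lambda$, the mean update is a gradient step on a convex $\frac12$-smooth function. It is therefore nonexpansive, and it fixes $(s,Ls)$. The noise has total variance at most $T\sigma^2=\sqrt\kappa$. Hence $\|z_t\|_{L^2}=O(1)$ and $\|a_t\|_{L^2}=O(\sqrt\Lambda)$.

On $\mathcal W$, the operator $QZ^\top Z$ has spectrum in $[\ell^{-2},2]$. The updates thus give
$$\|\Delta_{t+1}\|_{L^2}\le\Big(1-\frac1{8\ell^2}+\frac\ell\Lambda\Big)\|\Delta_t\|_{L^2}+O\Big(\frac{\Lambda^{3/2}}T+\frac\ell{\sqrt T}\Big).$$
Since $\Delta_1=0$ and $\Lambda^{3/2}=\sqrt T$, we obtain $\|\Delta_t\|_{L^2}=O(\ell^3/\sqrt T)$. The last term of (13) therefore contributes $O(\ell^6/\Lambda)=o(1)$ over the episode.

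*Step 3: tracking.* Let $\tilde e_t=z_t-s+L^\top a_t/\Lambda$. We have $L^\top Q=L^\top$, $L^\top Z^\top=V^\top$ and $L^\top R^\top=S$, so the terms in $Z\Delta_t$ cancel in the update of $\tilde e_t$. Also $S(Ra_t-u)=z_t-s+SR\Delta_t$. As $\varphi$ is invariant under orthogonal maps,
$$\tilde e_{t+1}=\tilde e_t-\gamma(z_t-s)-\nabla\varphi(z_t-s+SR\Delta_t)+\xi_t.$$
By Step 2, both $z_t-s$ and $z_t-s+SR\Delta_t$ are within $O(\ell/\sqrt\Lambda)=o(1)$ of $\tilde e_t$ in $L^2$, uniformly in $t$. Hence $\tilde e_t$ obeys the ideal recursion up to an error of $o(1/T)$ per step. The ideal step is nonexpansive and $\tilde e_1=e_1$, so both points are within $o(1)$ of $e_t$ in $L^2$.

A nonnegative $\beta'$-smooth function $\phi$ satisfies $\phi(e')\le2\phi(e)+\beta'\|e'-e\|^2$. Apply this to the first two terms of (13), whose smoothness is $O(1/T)$. By (14), the expected excess cost is at most $2\cdot51+o(1)$. ∎

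## 7 Conclusion.

On stochastic problems close to quadratic, an observable linear regret controls the nonconvex cost of tuning. This yields efficient algorithms that compete with the true run of the best tuned SGD. Under a standard assumption, such guarantees extend neither to all smooth convex objectives nor to adversarial quadratics.

Several questions remain. We do not know whether ratio $1$ is attainable on quadratics with a single sample per round, and the optimal exponent of $\kappa$ in the ratio is only known to lie between $1/4$ and $1$. The constants in Theorem 4 and the power of $T$ in the additive term are large, so our bounds are informative only over many episodes. Finally, $\rho$ is not constant for momentum tending to one or for schedules such as $1/\sqrt t$, and guarantees that are uniform over these methods remain open.
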